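\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bY}{\mathbf{Y}}

\begin{document}

\begin{center}
\LARGE Newton Step Computation in Model Predictive Control with an Optimal Number of Parallel Rounds of Matrix Multiplication
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent\textbf{Abstract}
The Newton step of a Model Predictive Control problem with horizon $N$ and $n$ variables per stage can be computed on a tree with $O(\log N)$ levels. In existing solvers of this kind, every level waits for a matrix inversion at the level below. This paper shows that the entire horizon can be handled in as many rounds, up to a constant factor, as one iterative inversion of a single block. If the KKT matrix has condition number at most $\kappa$, the Newton step is obtained to accuracy $\eps$ in $O(\log\kappa+\log\log(1/\eps))$ rounds of sums and products of matrices of size $O(n)$. The bound is independent of $N$ and optimal for every $N$, and the work is linear in $N$. Stability and convexity are not assumed, and stagewise equality constraints are allowed. All intermediate values are bounded, so words of $O(\log(n\kappa/\eps))$ bits suffice. For fixed $n$ and polynomially bounded $\kappa$ and $1/\eps$, the time is $O(\log N)$ even when single bit operations are counted. For arbitrary, possibly singular, data an exact step is computed in $O(\log n\log(nN))$ parallel arithmetic steps.

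\section{Introduction}
\label{sec:intro}
In Model Predictive Control (MPC), an optimal control problem is solved at every sampling instant. Interior-point and active-set methods do this through a sequence of Newton steps, each of which is a linear-quadratic control problem with equality constraints. The parallel complexity of that problem therefore limits how fast such a controller can run. Below, $N$ is the horizon, $n$ is the number of variables per stage, $\kappa$ bounds the condition number of the KKT matrix, $\eps$ is the required accuracy, and
\begin{equation}
R\triangleq\log\kappa+\log\log(1/\eps).
\end{equation}

Nielsen and Axehill~\cite[Theorem~1]{NA14} proved that the problem can be reduced in parallel to one of the same form with a shorter horizon. Repeating the reduction gives $O(\log N)$ levels, each with a cost that is cubic in the stage dimension. They assume stable dynamics and convex costs, and leave unstable systems and general constraints open. An earlier partitioning method is found in~\cite{Wright}. Later work includes parallel Riccati recursions~\cite{NA14b,LT}, associative scans~\cite{SG}, cyclic reduction~\cite{PP}, regularized treatments of constraints~\cite{Jallet,SO} and scenario trees~\cite{SP}. All these reductions factor or invert a matrix at every level. With Csanky's inversion method~\cite{Csanky}, the resulting parallel time is $O(\log N\log^2n)$ in exact arithmetic~\cite[Section~II-E]{SO}.

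The closest results come from parallel linear algebra. Pan and Reif~\cite{PR85} invert the pivots of an elimination tree by the Newton--Schulz iteration, which uses only sums and products. For the present problem this takes about $R$ rounds at each of $\log N$ levels, or $O(R^2)$ rounds in total if the horizon is first cut into overlapping windows. Reif~\cite{Reif94,Reif05} overlaps the Newton iterations of different levels, and reports time $O(\log n\log(nN))$ for banded matrices. His algorithm is for rational data and uses a random prime. It charges unit cost for operations on numbers whose length grows at least linearly in $nN$.

This paper makes three contributions. First, the reduction is reorganized so that it takes $O(\log N+\log\kappa)$ rounds, remains exact, and only involves bounded matrices and inversions with constant condition number (Theorem~\ref{thm:exact}). This is the main new step. Second, it is deduced that $O(R)$ rounds of sums and products suffice, deterministically and with words of $O(\log(n\kappa/\eps))$ bits (Theorem~\ref{thm:main}). A matching lower bound is proved (Theorem~\ref{thm:lower}). When $\kappa$ and $1/\eps$ are polynomial in $N$, the $O(\log N)$ rounds of inversions, or $O(\log^2N)$ rounds of products, thus become $O(\log N)$ rounds of products. In that case the time $O(\log N\log n)$ holds even for Boolean gates, with a number of gates nearly linear in $N$ (Corollary~\ref{cor:bits}). Third, a simpler argument gives an exact deterministic algorithm with time $O(\log n\log(nN))$ for arbitrary real data (Theorem~\ref{thm:general}).

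Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $\preceq$ is the semidefinite order, $(a,b)$ is a stacked vector and $\log$ has base two. All constants in $O(\cdot)$ are absolute.

\begin{definition}
A \emph{block circuit} is an acyclic network whose values are real matrices with at most $8n$ rows and columns. Each input is a constant or a block of data from one stage. Each gate forms the sum, difference or product of two earlier values, or the transpose of one. The number of \emph{rounds} is the length of a longest path. The circuit is \emph{bounded} if all its values have norm $O(1)$ for all admissible data. It computes $z$ \emph{with shift $s$} if it outputs $2^{-s}z$, where the integer $s$ is fixed in advance.
\end{definition}

A shift only moves the binary point. Blocks can be stacked, extracted or multiplied by a constant with $O(1)$ gates. One round takes $O(\log n)$ parallel scalar operations.

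\section{Problem Formulation}
\label{sec:form}
Let $\xi_t=(x_t,u_t)$ for $t<N$ and $\xi_N=x_N$. The Newton step is a KKT point of
\begin{equation}
\label{eq:mpc}
\begin{aligned}
\text{minimize}\quad&\sum_{t=0}^{N}\Big(\tfrac12\xi_t^TH_t\xi_t+f_t^T\xi_t\Big)\\
\text{subject to}\quad&x_0=\bar x,\\
&x_{t+1}=A_tx_t+B_tu_t+a_t,&&0\le t<N,\\
&C_t\xi_t=c_t,&&0\le t\le N.
\end{aligned}
\end{equation}
The matrices $H_t$ are symmetric and may be indefinite. The problem in~\cite{NA14} is the stable and convex case without the last group of constraints.

Let $z_t$ consist of $\xi_t$, the multiplier of the equation that defines $x_t$, and the multiplier of $C_t\xi_t=c_t$. Let $n\ge2$ bound the dimension of $z_t$. The KKT conditions form a system
\begin{equation}
\label{eq:kkt}
Kz=r,\qquad z=(z_0,\ldots,z_N),
\end{equation}
where $K$ is symmetric and block tridiagonal. The algorithms use no other structure, so they also cover the regularized systems in~\cite{Jallet,SO}. Except in Section~\ref{sec:degenerate}, the following is assumed.

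\begin{assumption}
\label{as:cond}
The system~\eqref{eq:kkt} has been scaled so that $\|K\|\le1$ and $\|r_t\|\le1$ for all $t$. A number $\kappa\ge4$ with $\|K^{-1}\|\le\kappa$ is given.
\end{assumption}

For $0<\eps\le1/4$, an \emph{$\eps$-accurate Newton step} is a vector $\tilde z$ such that $\|\tilde z_t-(K^{-1}r)_t\|\le\eps$ for every $t$.

\begin{remark}
\label{rem:kappa}
Suppose that there are no matrices $C_t$, that $A_t$, $B_t$ and $H_t$ have norm $O(1)$, and that $H_t\succeq\diag(0,\gamma I)$ with $0<\gamma\le1$. Let $\Lambda\ge1$ bound the norm of the map from $(\bar x,a_0,\ldots,a_{N-1})$ to the states when $u=0$. Eliminating the states leaves a Hessian $\succeq\gamma I$. For a right-hand side of norm one, the controls, states and multipliers then have norms $O(\Lambda^2/\gamma)$, $O(\Lambda^3/\gamma)$ and $O(\Lambda^4/\gamma)$, so $\kappa=O(\Lambda^4/\gamma)$. For fixed $\gamma$, this is independent of $N$ for uniformly exponentially stable systems. It is polynomial in $N$ when the transition matrices grow at most polynomially.
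\end{remark}

\section{Problem decomposition}
\label{sec:decomp}
The system~\eqref{eq:kkt} is first written as the minimization of a sum of convex terms. Pad every $z_t$ to dimension $n$ and extend the time axis to all integers, using identity blocks in $K$ and zeros in $r$. Define
\[
y_i=(z_{2i},z_{2i+1}),\qquad w_i=(y_i,y_{i+1}).
\]
Block rows $2i+1$ and $2i+2$ of $Kz$ equal $L_iw_i$ for a submatrix $L_i$ of $K$. With $F_i=L_i^TL_i$ and $g_i=L_i^T(r_{2i+1},r_{2i+2})$, every finitely supported $z$ satisfies
\begin{equation}
\label{eq:ls}
\tfrac12\|Kz-r\|^2-\tfrac12\|r\|^2=\sum_i\Big(\tfrac12w_i^TF_iw_i-g_i^Tw_i\Big).
\end{equation}
Assumption~\ref{as:cond} gives
\begin{equation}
\label{eq:coercive}
0\preceq F_i\preceq I,\qquad \sum_iw_i^TF_iw_i\ge\kappa^{-2}\sum_i\|y_i\|^2.
\end{equation}
The minimizer $y^*$ of~\eqref{eq:ls} is the Newton step, extended by zeros.

\subsection{Splitting the horizon into windows}
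A \emph{window} is an integer interval $[\alpha,\beta]$ of length $\beta-\alpha=2^h$, $h\ge1$. The \emph{window problem} is to minimize~\eqref{eq:ls} subject to $y_i=0$ for $i\le\alpha$ and $i\ge\beta$. If $\alpha<0$ and $\beta>N/2$, its solution is $y^*$. Shorter windows give approximations, because inverses of band matrices decay away from the diagonal~\cite{DMS}. The same fact underlies decomposition with overlap~\cite{SZA}.

\begin{lemma}
\label{lem:window}
Let $\ell$ be the least power of two with $\ell\ge2\kappa^2\ln(72\kappa^4/\eps)$, and let $j$ be an integer. The solution $y$ for the window $[(j-2)\ell,(j+2)\ell]$ satisfies $\|y_i-y_i^*\|\le\eps/2$ whenever $j\ell\le i<(j+1)\ell$.
\end{lemma}
\begin{proof}
The argument is given in Appendix~\ref{app:window}.
\end{proof}

\subsection{Value functions of the subproblems}
Repeated halving of a window gives a binary tree of height $h$, in which leaf $i$ is the interval $[i,i+1]$. The subproblem of a node $v=[\alpha,\beta]$ is to minimize the sum of the terms $\alpha\le i<\beta$ in~\eqref{eq:ls} for given end values $w_v=(y_\alpha,y_\beta)$. Up to a constant, its value is $\frac12w_v^TS_vw_v-g_v^Tw_v$. At a leaf, $S_i=F_i$.

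Let $v$ have the left child $v'$ and the right child $v''$, and let $\eta$ be the value of $y$ at its midpoint. Then
\[
(w_{v'},w_{v''})=Ew_v+J\eta,\qquad
E=\begin{bmatrix}I&0\\0&0\\0&0\\0&I\end{bmatrix},\quad
J=\begin{bmatrix}0\\I\\I\\0\end{bmatrix}.
\]
Put $\Sigma_v=\diag(S_{v'},S_{v''})$ and $\Delta_v=J^T\Sigma_vJ$. By the definition of the subproblems,
\begin{align}
w^TS_vw&=\min\Big\{\sum_{i=\alpha}^{\beta-1}w_i^TF_iw_i:\ (y_\alpha,y_\beta)=w\Big\},\label{eq:varS}\\
\eta^T\Delta_v\eta&=\min\Big\{\sum_{i=\alpha}^{\beta-1}w_i^TF_iw_i:\ y_\alpha=y_\beta=0,\ y_{(\alpha+\beta)/2}=\eta\Big\}.\label{eq:varD}
\end{align}
The pivot $\Delta_v$ is therefore positive definite by~\eqref{eq:coercive}. Define
\begin{equation}
\label{eq:P}
\Pi_v=I-J\Delta_v^{-1}J^T\Sigma_v,\qquad P_v=\Pi_vE.
\end{equation}
Since $J^T\Sigma_vP_v=0$, minimization over $\eta$ gives
\begin{equation}
\label{eq:up}
S_v=P_v^T\Sigma_vP_v,\qquad g_v=P_v^T(g_{v'},g_{v''}),
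\end{equation}
and the optimal end values of the children are
\begin{equation}
\label{eq:down}
(w_{v'},w_{v''})=P_vw_v+J\Delta_v^{-1}J^T(g_{v'},g_{v''}).
\end{equation}
The window problem is solved by applying~\eqref{eq:up} upwards and then~\eqref{eq:down} downwards, with $w_v=0$ at the root. This is the usual reduction tree. Its weakness is that each level has to wait for the inverse of a pivot that may be badly conditioned.

\subsection{Regularized subproblems}
The problem will be approached from a trivial one in $m\triangleq\lceil\log(2\kappa^2)\rceil$ steps. Let
\[
F_i^{(k)}=F_i+2^{-k}(I-F_i),\qquad 0\le k\le m.
\]
Define $S_v^{(k)}$, $\Sigma_v^{(k)}$, $\Delta_v^{(k)}$, $\Pi_v^{(k)}$ and $P_v^{(k)}$ as above, with $F_i^{(k)}\succeq F_i$ in place of $F_i$. Homotopies of this kind are standard for inverting a single matrix~\cite[Chapter~6]{Pan}. What matters here is that one step changes every value function by at most a factor of two, regardless of the height of the node.

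\begin{lemma}
\label{lem:homotopy}
It holds that $S_v^{(0)}=I$, $\Delta_v^{(0)}=2I$ and $P_v^{(0)}=E$. For $1\le k\le m$,
\begin{equation}
\label{eq:step}
\tfrac12S_v^{(k-1)}\preceq S_v^{(k)}\preceq S_v^{(k-1)},\qquad
\tfrac12\Delta_v^{(k-1)}\preceq\Delta_v^{(k)}\preceq\Delta_v^{(k-1)}.
\end{equation}
Moreover,
\begin{equation}
\label{eq:last}
0\preceq S_v\preceq S_v^{(m)},\qquad \tfrac12\Delta_v^{(m)}\preceq\Delta_v\preceq\Delta_v^{(m)}.
\end{equation}
\end{lemma}
\begin{proof}
The first claim follows from $F_i^{(0)}=I$. Inserting $\frac12F_i^{(k-1)}\preceq F_i^{(k)}\preceq F_i^{(k-1)}$ in~\eqref{eq:varS} and~\eqref{eq:varD} gives~\eqref{eq:step}. In the same way, $0\preceq F_i\preceq F_i^{(m)}$ gives~\eqref{eq:last} except for the lower bound on $\Delta_v$. For that bound, take a feasible $y$ in~\eqref{eq:varD} and extend it by zeros. By~\eqref{eq:coercive} and $2^{1-m}\le\kappa^{-2}$,
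\[
\sum_iw_i^TF_i^{(m)}w_i\le\sum_iw_i^TF_iw_i+2^{1-m}\sum_i\|y_i\|^2\le2\sum_iw_i^TF_iw_i.\qedhere
\]
\end{proof}

\section{Problem reduction in parallel}
\label{sec:reduction}
The matrices $S_v^{(k)}$ are never formed. Instead, every node works in its own coordinates, in which its value function and its pivot are well conditioned. When $k$ increases by one, Lemma~\ref{lem:homotopy} shows that a well-conditioned change of coordinates $\Xi_v$ restores this property. The node passes $\Xi_v$ to its parent, which compensates for it. The accumulated change of coordinates can be large, and it is not formed either.

Algorithm~\ref{alg:sweep} does this in $m$ upward sweeps. The matrix $G_v$ represents $S_v^{(k)}$. At a leaf, $\Phi_v$ represents the original matrix $F_v$. At an internal node, $U_v$ and $V_v$ represent $J$ and $P_v^{(k)}$. The map $G\mapsto(3I-G)/2$ is the classical orthogonalization step of~\cite{BB}.

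\begin{algorithm}[ht]
\caption{Construction of local coordinates}
\label{alg:sweep}
\begin{algorithmic}[1]
\STATE Set $G_v:=I$ at all nodes and $\Phi_i:=F_i$ at all leaves
\STATE Set $U_v:=J/2$ and $V_v:=E$ at all internal nodes
\FOR{$k=1,\ldots,m$ and every node $v$, children before parents}
\IF{$v$ is a leaf}
\STATE $\tilde G:=(G_v+\Phi_v)/2$, \quad $\Xi_v^{(k)}:=(3I-\tilde G)/2$
\STATE $\Phi_v:=\Xi_v^{(k)}\Phi_v\Xi_v^{(k)}$
\ELSE
\STATE $\Gamma:=\diag(G_{v'},G_{v''})$, using the results of sweep $k$
\STATE $\Theta:=\diag(\Xi_{v'}^{(k)},\Xi_{v''}^{(k)})^{-1}$, \quad $\bar U:=\Theta U_v$, \quad $\bar V:=\Theta V_v$
\STATE $D:=\bar U^T\Gamma\bar U$, \quad $\tilde V:=\bar V-\bar UD^{-1}\bar U^T\Gamma\bar V$
\STATE $\tilde G:=\tilde V^T\Gamma\tilde V$, \quad $\Xi_v^{(k)}:=(3I-\tilde G)/2$
\STATE $U_v:=\bar U(3I-D)/2$, \quad $V_v:=\tilde V\Xi_v^{(k)}$
\ENDIF
\STATE $G_v:=\Xi_v^{(k)}\tilde G\,\Xi_v^{(k)}$
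\ENDFOR
\end{algorithmic}
\end{algorithm}

Sweep $k$ at a node needs only sweep $k$ at its children and sweep $k-1$ at the node itself. No information travels downwards. A node at height $j$ can hence perform sweep $k$ at time $j+k$, and all sweeps finish within $O(h+m)$ rounds. Algorithm~\ref{alg:solve} then evaluates~\eqref{eq:up} and~\eqref{eq:down} in the final coordinates, without regularization.

\begin{algorithm}[ht]
\caption{Reduction and propagation in local coordinates}
\label{alg:solve}
\begin{algorithmic}[1]
\STATE At every leaf set $\hat G_i:=\Phi_i$ and $\hat g_i:=\Xi_i^{(m)}\cdots\Xi_i^{(1)}g_i$, using matrix-vector products
\FOR{every internal node $v$, level by level upwards}
\STATE $\hat\Gamma:=\diag(\hat G_{v'},\hat G_{v''})$, \quad $T_v:=U_v(U_v^T\hat\Gamma U_v)^{-1}U_v^T$
\STATE $W_v:=V_v-T_v\hat\Gamma V_v$, \quad $\hat G_v:=W_v^T\hat\Gamma W_v$, \quad $\hat g_v:=W_v^T(\hat g_{v'},\hat g_{v''})$
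\ENDFOR
\STATE Set $\hat w_v:=0$ at the root
\FOR{every internal node $v$, level by level downwards}
\STATE $(\hat w_{v'},\hat w_{v''}):=W_v\hat w_v+T_v(\hat g_{v'},\hat g_{v''})$
\ENDFOR
\STATE At every leaf return $w_i:=\Xi_i^{(1)}\cdots\Xi_i^{(m)}\hat w_i$, using matrix-vector products
\end{algorithmic}
\end{algorithm}

An \emph{easy inversion} is an additional type of gate. It inverts a matrix which, for all admissible data, is symmetric with spectrum in $[1/8,3/2]$.

\begin{theorem}
\label{thm:exact}
Under Assumption~\ref{as:cond}, Algorithms~\ref{alg:sweep} and~\ref{alg:solve} solve a window problem of length $2^h$ exactly. With a shift $O(h+\log\kappa)$, they form a bounded block circuit with easy inversions that has $O(h+\log\kappa)$ rounds and $O(2^h\log\kappa)$ gates. In particular, such a circuit computes the exact Newton step in $O(\log N+\log\kappa)$ rounds.
\end{theorem}
\begin{proof}
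The argument is given in Appendix~\ref{app:exact}.
\end{proof}

\section{Parallel computation of the Newton step}

\subsection{Computation without inversions}
In the circuit of Theorem~\ref{thm:exact}, a gate can enlarge an error only by a constant factor. A gate can therefore start from rough versions of its arguments and improve its result as they improve. Overlapping Newton iterations in this way is the idea of~\cite{Reif94}, which builds on stream contraction~\cite{PR91}. For bounded circuits it takes the following form.

\begin{lemma}
\label{lem:pipe}
Consider a bounded block circuit with easy inversions, $\rho$ rounds and $\sigma$ gates, and let $0<\delta\le1/4$. There is a bounded block circuit without inversions that approximates every output within $\delta$. It has $O(\rho+q)$ rounds and $O(\sigma q)$ gates, where $q=O(\log(\rho+\log(1/\delta)))$.
\end{lemma}
\begin{proof}
The construction is given in Appendix~\ref{app:pipe}.
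\end{proof}

The main result can now be stated.

\begin{theorem}
\label{thm:main}
Under Assumption~\ref{as:cond}, an $\eps$-accurate Newton step is computed, with shift $O(R)$, by a bounded block circuit without inversions that has
\[
O\big(\log\kappa+\log\log(1/\eps)\big)\ \text{rounds}
\]
and $O(N\log\kappa\,\log\log(\kappa/\eps))$ gates. The circuit depends only on the dimensions, $\kappa$ and $\eps$. The result is still $\eps$-accurate when the circuit is evaluated in fixed-point arithmetic with $O(\log(n\kappa/\eps))$ bits.
\end{theorem}
\begin{proof}
If $N<\ell$, use one window of length $O(N)$ whose solution is $y^*$. Otherwise use, in parallel, the $O(N/\ell)$ windows of Lemma~\ref{lem:window} that are needed to cover the horizon. In both cases the total length is $O(N)$, every tree has height $O(\log\ell)=O(R)$, and the error is at most $\eps/2$.

Theorem~\ref{thm:exact} gives a bounded circuit with easy inversions, $O(R)$ rounds, $O(N\log\kappa)$ gates and shift $s=O(R)$. Apply Lemma~\ref{lem:pipe} with $\delta=2^{-s}\eps/4$. Then $q=O(\log\log(\kappa/\eps))=O(R)$, which gives the stated counts. After the shift is undone, the total error is at most $3\eps/4$.

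Now round the inputs and all scalar products to $p$ fractional bits. Each gate commits a new error of norm $O(n^22^{-p})$. As long as the errors are at most one, boundedness implies that each round enlarges earlier errors by at most a constant factor, and that $O(1)$ integer bits suffice. After the shift is undone, the rounding error is thus at most $2^{O(R)}n^22^{-p}$. This is below $\eps/4$ for a suitable $p=O(\log(n\kappa/\eps))$.
\end{proof}

\begin{remark}
For the exponentially stable problems in Remark~\ref{rem:kappa}, with $\Lambda$ and $\gamma$ fixed, the number of rounds is $O(\log\log(1/\eps))$ for every horizon.
\end{remark}

The time for one scalar multiplication grows with the word length. Since the circuit is bounded, this overhead can be avoided by the on-line arithmetic of Trivedi and Ercegovac~\cite{TE}, in which digits are passed on with the most significant one first.

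\begin{corollary}
\label{cor:bits}
Let Assumption~\ref{as:cond} hold, and let numbers be represented by a sign and a binary expansion. An $\eps$-accurate Newton step is computed by a Boolean circuit with fan-in two, depth $O(R\log n+\log(1/\eps))$ and size $Nn^3\log^{O(1)}(n\kappa/\eps)$. For fixed $n$ and $\kappa,1/\eps\le N^{O(1)}$, the depth is $O(\log N)$.
\end{corollary}
\begin{proof}
The details are given in Appendix~\ref{app:bits}.
\end{proof}

\subsection{Lower bounds}
The number of rounds in Theorem~\ref{thm:main} is optimal up to a constant factor for every horizon. For long horizons it remains optimal if arbitrary operations on blocks, including factorizations, are counted as one round.

\begin{theorem}
\label{thm:lower}
Let $N\ge1$. Suppose that a circuit of depth $\rho$ computes an $\eps$-accurate Newton step for all stable and convex problems~\eqref{eq:mpc} that have one state and one control and satisfy Assumption~\ref{as:cond}.
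\begin{enumerate}
\item[(a)] If it is a block circuit without inversions, then $2^\rho\ge\frac18\sqrt\kappa\,\ln(1/\eps)$.
\item[(b)] If its gates are arbitrary functions of two arguments, and each input holds data from one stage, then $2^\rho\ge\min\{N,\frac14\kappa\ln(1/\eps)\}$. This includes Boolean circuits as in Corollary~\ref{cor:bits}.
\end{enumerate}
\end{theorem}
\begin{proof}
The two families of examples are given in Appendix~\ref{app:lower}.
\end{proof}

\subsection{Degenerate and ill-conditioned problems}
\label{sec:degenerate}
If $K$ is singular or $\kappa$ is very large, one can instead merge a small power of $n$ subproblems at each level and eliminate their interior variables together. Levels of an elimination tree have been grouped for the same purpose in nested dissection~\cite{AR}. Here this improves the time $O(\log N\log^2n)$ by a factor of order $\min\{\log n,\log N\}$, without any condition on the data.

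\begin{theorem}
\label{thm:general}
For arbitrary real data in~\eqref{eq:mpc}, a deterministic algorithm decides whether a KKT point exists, and if so computes one exactly. It uses $O(Nn^{2.9})$ arithmetic operations and zero tests, and its parallel time is $O(\log n\log(nN))$.
\end{theorem}
\begin{proof}
The algorithm is given in Appendix~\ref{app:general}.
\end{proof}

\section{Conclusions}
It has been shown that $\Theta(\log\kappa+\log\log(1/\eps))$ rounds of stage-sized matrix sums and products are necessary and sufficient for the Newton step in MPC, whatever the horizon. The upper bound allows unstable dynamics, indefinite costs and stagewise equality constraints, and it holds with short words. It rests on a reduction tree in which every node gradually adapts its own coordinates, so that the costs of the horizon and of the conditioning add rather than multiply.

The results are asymptotic, and no implementation is reported. The work in Theorem~\ref{thm:main} exceeds that of a serial Riccati recursion by a factor $O(\log\kappa\,\log\log(\kappa/\eps))$. The lower bound counts rounds, and does not show that a factor $\log n$ per round is needed at the scalar level. Removing that factor would also speed up iterated matrix multiplication, which is the case $B_t=0$.

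\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:window}}
\label{app:window}
Let $M=K^2$, $b=Kr$ and $\mu=\kappa^{-2}$. With respect to the blocks $y_i$, the operator $M$ is block tridiagonal, and $\mu I\preceq M\preceq I$. The block $b_i$ depends on four blocks of $r$, so $\|b_i\|\le2$. Let $\bar M$ and $\bar b$ be the restrictions to the interior of the window. Then $\mu I\preceq\bar M\preceq I$, and
\[
y^*=\sum_{k\ge0}(I-M)^kb,\qquad y=\sum_{k\ge0}(I-\bar M)^k\bar b .
\]
Block $i$ of the $k$th term of either series involves only indices in $[i-k,i+k]$. Its norm is hence at most $2\sqrt{2k+1}\,(1-\mu)^k\le2(k+1)e^{-\mu k}$. For $k\le\ell$ these indices are interior to the window, and the two terms agree at block $i$. Therefore
\[
\|y_i-y_i^*\|\le4e^{-\mu\ell/2}\sum_{k\ge0}(k+1)e^{-\mu k/2}
=\frac{4e^{-\mu\ell/2}}{(1-e^{-\mu/2})^2}\le36\kappa^4e^{-\mu\ell/2}\le\frac\eps2,
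\]
where $1-e^{-\mu/2}\ge\mu/3$ was used. \qed

\subsection{Proof of Theorem~\ref{thm:exact}}
\label{app:exact}
For the analysis, define
\[
Y_v^{(k)}=\Xi_v^{(1)}\cdots\Xi_v^{(k)},\qquad Y_v^{(0)}=I,\qquad \bY_v^{(k)}=\diag(Y_{v'}^{(k)},Y_{v''}^{(k)}).
\]
At an internal node let $Z_v^{(0)}=I/2$ and $Z_v^{(k)}=Z_v^{(k-1)}(3I-D)/2$, with $D$ from sweep $k$. The index $v$ is dropped when no confusion can arise.

\paragraph{The invariant.} It is claimed that after sweep $k$ the matrices $Y^{(k)}$ and $Z^{(k)}$ are invertible, and that
\begin{align}
&G=Y^{(k)T}S^{(k)}Y^{(k)},\quad \tfrac14I\preceq G\preceq I&&\text{at all nodes},\label{eq:I1}\\
&\Phi_i=Y^{(k)T}F_iY^{(k)}&&\text{at leaves},\label{eq:I2}\\
&\bY^{(k)}U=JZ^{(k)},\quad \bY^{(k)}V=P^{(k)}Y^{(k)}&&\text{at internal nodes},\label{eq:I3}\\
&\tfrac14I\preceq Z^{(k)T}\Delta^{(k)}Z^{(k)}\preceq I&&\text{at internal nodes}.\label{eq:I4}
\end{align}
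For $k=0$ this follows from Lemma~\ref{lem:homotopy}. Suppose that it holds for sweep $k-1$ at $v$, and for sweep $k$ at the children of $v$, if there are any. The first goal is the identity
\begin{equation}
\label{eq:Gtilde}
\tilde G=Y^{(k-1)T}S^{(k)}Y^{(k-1)}.
\end{equation}
At a leaf it follows from~\eqref{eq:I1}, \eqref{eq:I2} and $F_i^{(k)}=(F_i^{(k-1)}+F_i)/2$.

At an internal node, $\Gamma=\bY^{(k)T}\Sigma^{(k)}\bY^{(k)}$ and $\bY^{(k)}\Theta=\bY^{(k-1)}$. Hence
\begin{equation}
\label{eq:bars}
\bY^{(k)}\bar U=JZ^{(k-1)},\qquad \bY^{(k)}\bar V=P^{(k-1)}Y^{(k-1)},
\end{equation}
and $D=Z^{(k-1)T}\Delta^{(k)}Z^{(k-1)}$. By~\eqref{eq:step} and~\eqref{eq:I4}, $\frac18I\preceq D\preceq I$. Substituting~\eqref{eq:bars} in the definition of $\tilde V$, the factors $Z^{(k-1)}$ cancel and
\begin{equation}
\label{eq:Vtilde}
\bY^{(k)}\tilde V=\Pi^{(k)}P^{(k-1)}Y^{(k-1)}=P^{(k)}Y^{(k-1)}.
\end{equation}
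The last equality holds because $\Pi^{(k)}J=0$ and the columns of $P^{(k-1)}-E$ lie in the range of $J$. Now~\eqref{eq:Gtilde} follows from $S^{(k)}=P^{(k)T}\Sigma^{(k)}P^{(k)}$.

At every node, \eqref{eq:step}, \eqref{eq:I1} and~\eqref{eq:Gtilde} give $\frac18I\preceq\tilde G\preceq I$. Thus $\Xi^{(k)}$, and at internal nodes also $(3I-D)/2$, is symmetric with spectrum in $[1,3/2]$. This preserves invertibility. The identities in~\eqref{eq:I1}--\eqref{eq:I3} follow from~\eqref{eq:Gtilde}--\eqref{eq:Vtilde} and the updates of $G$, $\Phi$, $U$ and $V$. Finally,
\[
G=\varphi(\tilde G),\qquad Z^{(k)T}\Delta^{(k)}Z^{(k)}=\varphi(D),\qquad\varphi(x)\triangleq x(3-x)^2/4 .
\]
The function $\varphi$ increases on $[0,1]$, with $\varphi(1/8)=529/2048>1/4$ and $\varphi(1)=1$. This gives the inequalities in~\eqref{eq:I1} and~\eqref{eq:I4}, and completes the induction.

\paragraph{Correctness of Algorithm~\ref{alg:solve}.} Write $Y$, $\bY$ and $Z$ for the matrices after sweep $m$. It is shown by induction on the height that
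\begin{equation}
\label{eq:hats}
\hat G_v=Y_v^TS_vY_v,\qquad \hat g_v=Y_v^Tg_v.
\end{equation}
At a leaf this follows from~\eqref{eq:I2} and the symmetry of $\Xi_i^{(k)}$. If it holds at both children, then $\hat\Gamma=\bY^T\Sigma\bY$ and $U^T\hat\Gamma U=Z^T\Delta Z$. By~\eqref{eq:last} and~\eqref{eq:I4}, the latter matrix has its spectrum in $[1/8,1]$. Using~\eqref{eq:I3},
\[
\bY T\bY^T=J\Delta^{-1}J^T,\qquad \bY W=\Pi P^{(m)}Y=PY.
\]
Together with~\eqref{eq:up}, this proves~\eqref{eq:hats} at $v$. It also shows that the downward step, multiplied by $\bY$, is~\eqref{eq:down} with $w_v=Y_v\hat w_v$. The returned vectors $Y_i\hat w_i$ hence solve the window problem.

\paragraph{Complexity.} The data $F_i$ and $g_i$ are formed in $O(1)$ rounds. Each of the $O(2^hm)$ node updates in Algorithm~\ref{alg:sweep} takes $O(1)$ gates. The schedule in Section~\ref{sec:reduction} completes them in $O(h+m)$ rounds. Algorithm~\ref{alg:solve} satisfies the same bounds.

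\paragraph{Boundedness.} The spectral bounds above show that all inversions are easy, and that $\|\Theta\|\le1$. In Algorithm~\ref{alg:sweep}, $\frac14I\preceq\Gamma\preceq I$. If $X$ is $\bar U$, $\tilde V$ or the updated $U$ or $V$, then $X^T\Gamma X\preceq I$, and so $\|X\|\le2$. Consequently $\|\bar V\|\le2$ as well. Furthermore, $0\preceq\Phi_i\preceq G_i$, and $0\preceq\hat G_v\preceq G_v$ by~\eqref{eq:last}. It follows that $\|T\|\le32$ and $\|W\|\le66$. Every other value that does not depend on $r$ is obtained from these matrices, the blocks of $K$ and bounded constants by $O(1)$ gates.

The remaining values are vectors that are linear in $r$. Apart from the inputs, each is a sum of two earlier vectors or the product of a bounded matrix and an earlier vector. Their norms grow by at most a constant factor per round. They are therefore all at most one if $r$ is first multiplied by $2^{-s}$, for a suitable $s=O(h+m)$. \qed

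\subsection{Proof of Lemma~\ref{lem:pipe}}
\label{app:pipe}
Let $c$ bound the norms of all values, and put $C=\max\{144,2c+1\}$. If the arguments of a gate other than an inversion have errors at most $e\le1$, then its result has error at most $Ce$. For an inversion with exact argument $D$ and approximate argument $\tilde D$, every $X$ satisfies
\[
(2X-X\tilde DX)-D^{-1}=-(X-D^{-1})D(X-D^{-1})-X(\tilde D-D)X.
\]
If $\|X-D^{-1}\|\le1$, then $\|X\|\le9$, and hence
\begin{equation}
\label{eq:NS}
\|(2X-X\tilde DX)-D^{-1}\|\le C\max\{\|X-D^{-1}\|^2,\ \|\tilde D-D\|\}.
\end{equation}
No symmetry of $X$ or $\tilde D$ is needed.

Put $\tau_i=C^{-1-2^i}$, so that $C\tau_i^2=\tau_{i+1}$ and $C\tau_{i+1}\le\tau_i$. Let $q\ge1$ be the least integer with $C^\rho\tau_q\le\min\{\delta,\tau_0\}$. It has the stated order. For $0\le j\le\rho$ and $0\le i\le q$, define
\[
e(j,i)=\max\{\tau_i,C^j\tau_q\}\le C^{-2},\qquad i^+=\min\{i+1,q\}.
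\]
The two properties of $\tau_i$, and $C^{j+1}\tau_q\le1$, give
\begin{equation}
\label{eq:e}
C\,e(j-1,i^+)\le e(j,i)\ \ (j\ge1),\qquad C\,e(j,i-1)^2\le e(j,i)\ \ (i\ge1).
\end{equation}

Replace every gate by copies numbered $0,\ldots,q$. Copy $i$ reads copy $i^+$ of each argument, and all copies of an input equal that input. The copies will be defined so that copy $i$ of a gate at depth $j$ has error at most $e(j,i)$. This is verified by induction on $j$ and, for fixed $j$, on $i$.

For a gate other than an inversion, every copy performs the original operation, and the bound follows from~\eqref{eq:e}. For an inversion, copy $i\ge1$ computes $2X-X\tilde DX$, where $X$ is copy $i-1$ of the same gate. The bound follows from~\eqref{eq:NS} and~\eqref{eq:e}.

Copy $0$ of an inversion computes $\sum_{l<l_0}(I-\tilde D)^l$, where $l_0$ is a constant with $9(8/9)^{l_0}\le\tau_0/2$. Here $\|\tilde D-D\|\le C^{-3}$ by~\eqref{eq:e}, and $\|I-D\|\le7/8$. Hence $\|I-\tilde D\|\le8/9$, and the sum is within $\tau_0/2$ of $\tilde D^{-1}$. Also $\|\tilde D^{-1}-D^{-1}\|\le72C^{-3}\le\tau_0/2$. The error is thus at most $\tau_0=e(j,0)$.

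Copy $q$ of each output has error at most $\delta$. Every copy is within distance one of the exact value and takes $O(1)$ gates, so the new circuit is bounded and has $O(\sigma q)$ gates. The number $2j+i$ increases strictly along every dependence between copies, which gives $O(\rho+q)$ rounds. \qed

\subsection{Proof of Corollary~\ref{cor:bits}}
\label{app:bits}
Expand the circuit of Theorem~\ref{thm:main} into scalar additions and multiplications, computing inner products by balanced trees. This gives depth $\rho=O(R\log n)$ and $\sigma=O(Nn^3\log\kappa\,\log\log(\kappa/\eps))$ gates. By the Cauchy--Schwarz inequality, all scalar values are bounded by a constant power of two $c$. Store every value divided by $c$, and follow each multiplication by $\log c$ doublings. All values then lie in $[-1,1]$. The exact circuit has error at most $3\eps/4$, so it suffices to find its outputs within $2^{-p}$ for some $p=O(R+\log(n/\eps))$.

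The rest is the construction of~\cite{TE}, recalled here with the required bounds. Represent $x\in[-1,1]$ by digits $x_j\in\{-1,0,1\}$ whose partial sums $x[j]=\sum_{i=1}^jx_i2^{-i}$ satisfy $|x-x[j]|\le2^{-j}$. A signed binary expansion is of this form. For a gate $z=x\circ y$, put
\[
\theta_j=2^j\big(z-z[j-1]\big),\qquad \omega_j=2^j\big(x[j+3]\circ y[j+3]-z[j-1]\big).
\]
Then $|\theta_j-\omega_j|\le1/4$, and inductively $|\theta_j|\le2$. Given an estimate of $\omega_j$ with error below $1/4$, choose $z_j=1$ if the estimate is at least $1/2$, $z_j=-1$ if it is at most $-1/2$, and $z_j=0$ otherwise. In each case $|\theta_j-z_j|\le1$, which is the required bound $|z-z[j]|\le2^{-j}$.

The number $\omega_1$ depends on eight digits, and
\[
\omega_{j+1}=2\omega_j-2z_j+\frac18
\begin{cases}
x_{j+4}+y_{j+4}&\text{for a sum},\\
x_{j+4}\,y[j+4]+y_{j+4}\,x[j+3]&\text{for a product}.
\end{cases}
\]
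Keep $\omega_j$ modulo $8$ as an unevaluated sum of two binary words of $O(j)$ bits. A partial sum such as $y[j+4]$ is the difference of the words formed by its positive and its negative digits. The update therefore adds a constant number of words. Carry-save adders reduce these to two words in constant depth and size $O(j)$. Truncate the two words after three fractional bits, add them modulo $8$, and take the representative in $[-4,4)$. Since $|\omega_j|\le9/4$, this gives the required estimate from a constant number of bits.

Step $j$ of a gate at depth $d$ uses step $j-1$ of the same gate and digits up to $j+3$ of its arguments. The number $4d+j$ increases strictly along these dependences, and it suffices to run the gate for $p+3(\rho-d)$ steps. The depth is thus $O(\rho+p)$ and the size is $O(\sigma(\rho+p)^2)$. A final subtraction converts each output to a sign and a binary expansion within the same bounds. \qed

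\subsection{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}
In both examples there are no matrices $C_t$, and $\bar x=0$, $B_t=0$ and $H_N=0$.

(a) Let $A_t=0$ and $a_t=0$. For $t<N$ let $H_t=\diag(0,\theta)$ with $\theta\in[1/\kappa,1]$. Let $f_0=(0,-1)$ and $f_t=0$ otherwise. The singular values of $K$ are $1$ and $\theta$, so Assumption~\ref{as:cond} holds, and $u_0=1/\theta$. The computed $u_0$ is a polynomial $\pi(\theta)$ of degree at most $2^\rho$. The polynomial $1-\theta\pi(\theta)$ has degree at most $2^{\rho+1}$, equals one at zero, and is bounded by $\eps$ on $[1/\kappa,1]$. The extremal growth property of Chebyshev polynomials gives
\[
1\le\eps\Big(\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\Big)^{2^{\rho+1}}\le\eps\exp\Big(\frac{8\cdot2^\rho}{\sqrt\kappa}\Big),
\]
where $\kappa\ge4$ was used. This is the claim.

(b) Let $A_t=\theta\triangleq1-2/\kappa$, $H_t=\diag(0,1)$ for $t<N$, $f_t=0$ and $|a_t|\le2$. The singular values of $K$ are $1$ and those of the bidiagonal matrix with diagonals $1$ and $-\theta$. They lie in $[2/\kappa,2]$, so Assumption~\ref{as:cond} holds after~\eqref{eq:kkt} is divided by two.

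Set $a_{N-1-j}=\pm2$ and all other $a_t$ to zero. Then $x_N=\pm2\theta^j$. Since $\theta\ge e^{-4/\kappa}$, it holds that $|x_N|>\eps$ for $0\le j\le\frac14\kappa\ln(1/\eps)$, $j<N$. The sign of the computed $x_N$ must then be correct. The output that carries this sign hence depends on at least $\min\{N,\frac14\kappa\ln(1/\eps)\}$ different stages. At depth $\rho$ it can depend on at most $2^\rho$ inputs. \qed

\subsection{Proof of Theorem~\ref{thm:general}}
\label{app:general}
Two $d\times d$ matrices can be multiplied with $O(d^{2.38})$ operations in time $O(\log d)$, by recursive use of a fixed bilinear algorithm~\cite{CW}. Recursive block inversion then solves a nonsingular triangular system with $O(d^{2.38})$ operations in time $O(\log^2d)$.

\paragraph{One pivot.} Let $D$ be a symmetric $d\times d$ matrix. A matrix $D^-$ with $DD^-D=D$ can be computed with $O(d^{2.88})$ operations in time $O(\log^2d)$ by the method of~\cite{Csanky,PS}, as follows.

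Let $q=\lceil\sqrt{d+1}\,\rceil$. Compute $D^i$ and $D^{qj}$ for $0\le i,j<q$, using $O(q)$ products in $O(\log d)$ rounds. The traces of all $D^iD^{qj}$ form the product of a $q\times d^2$ and a $d^2\times q$ matrix, which costs $O(d^2q^{1.38})$ operations. Newton's identities are a triangular system for the coefficients of the characteristic polynomial. Using zero tests, write this polynomial as $x^a\psi(x)$ with $\psi(0)\ne0$, and let
\[
\pi(x)=\frac{1-\psi(x)/\psi(0)}{x}=\sum_l\pi_lx^l .
\]
Then $\pi(\lambda)=1/\lambda$ for every nonzero eigenvalue $\lambda$, so $D^-=\pi(D)$ is suitable. It is evaluated as $\sum_j(\sum_i\pi_{i+qj}D^i)D^{qj}$. The inner sums form the product of a $q\times q$ and a $q\times d^2$ matrix, and the outer sum needs $q$ products of $d\times d$ matrices.

\paragraph{The tree.} The identity~\eqref{eq:ls} does not need Assumption~\ref{as:cond}. Minimizing it on the interval $[-1,\lfloor N/2\rfloor+1]$ with zero end values gives a least-squares solution of~\eqref{eq:kkt}. Every term is a convex quadratic that is bounded below. Sums and partial minimizations preserve this property.

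At each level, merge groups of $b=\lceil n^{0.01}\rceil\ge2$ consecutive subproblems, allowing the last group to be smaller. Let $w$ denote the end values of a group, and let $\eta$ collect the values at the junctions inside it. The terms of the group that involve $\eta$ have the form $\frac12\eta^TD\eta-(e-Qw)^T\eta$ with $D\succeq0$. Since this is bounded below in $\eta$, the vector $e-Qw$ lies in the range of $D$ for every $w$. Hence $\eta=D^-(e-Qw)$ is a minimizer, and substituting it gives the value function of the group. Starting from $w=0$ at the root, these affine maps recover a minimizer of the whole problem. A KKT point exists exactly when this minimizer satisfies $Kz=r$, which is checked in time $O(\log(nN))$.

There are $O(1+\log N/\log n)$ levels. Each takes time $O(\log^2(bn))=O(\log^2n)$, which gives the stated time. A group with $b'\le b$ members costs $O((b'n)^{2.88})$ operations, that is, $O(b^{1.88}n^{2.88})=O(n^{2.9})$ per member. The number of members over all levels is $O(N)$. \qed

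\end{document}
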